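# How Many Rounds Does Private Community Detection Need? Matching Bounds for Locally Distributed Two-Block Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, how much interaction helps edge-private community detection in a multi-layer stochastic block model with two symmetric communities. There are $n$ nodes and $m$ machines, and each machine stores $s$ layers whose edge probabilities and community contrast are of order $\rho$. The machines exchange public messages for $r\le e^{\sqrt n}$ rounds, and the transcript must satisfy pure $\epsilon$-edge differential privacy. For fixed $\epsilon$ and known connectivity matrices, we show that the critical density is
$$\rho_r=\frac1{ns}\min\Big\{1,\sqrt{r(n^{1/r}-1)/m}\Big\}.$$
Below a small multiple of $\rho_r$, no protocol does appreciably better than guessing, whatever its message lengths, local computation and use of the privacy budget. Above a large multiple, any fixed accuracy is attainable. For single layers with edge probabilities $a/n$ and $b/n$, where $0<|a-b|<2$ are fixed, the number of machines needed is thus $\Theta(n)$ in one round, $\Theta(rn^{1/r})$ for $r\le\log n$, and $\Theta(\log n)$ for $\log n\le r\le e^{\sqrt n}$. A trusted curator needs only $O(1)$ layers.

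## 1 Introduction

Several organizations may each observe a different kind of tie among the same people. Together their networks can reveal communities that none of them can see alone, but the individual ties are confidential. Guo, Li, Chang and Ma (2023) formalized this task with a multi-layer stochastic block model (SBM) and edge differential privacy (edge-DP). Their algorithm, ppDSC, flips edges at random, computes eigenvectors on each machine, and averages them in one round.

For a fixed privacy budget, their guarantee requires a density $\rho\gtrsim n^{-1/2}$, however many machines take part. They suggest that several rounds of a power method might weaken the condition on $\rho$, and they leave this for future work. Two problems follow. The first is how far the density can be lowered in $r$ rounds. The second is whether anything can outperform the power method. A machine sees an entire graph, so it can iterate locally, release nonlinear statistics, or hold its budget back until its own data indicate that the current estimate is promising.

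We solve both problems, up to constants, for two symmetric communities with known connectivity matrices and a fixed budget. Let $\Delta_j$ be the absolute difference between a node's expected within-community and between-community degrees, summed over the layers of machine $j$. Put
$$\kappa=\epsilon^2\sum_{j=1}^m\Delta_j^2,\qquad \Psi_r(x)=r(x^{1/r}-1).$$

The contributions are as follows. First, we prove that $\kappa\gtrsim\Psi_r(n)$ is necessary for any constant advantage over guessing. This holds for sparse layers when $\epsilon$ is bounded, every $\Delta_j$ is bounded away from $1$ from below, and $r\le e^{\sqrt n}$. Only the transcript as a whole is assumed to be private, and no logarithmic factor is lost.

Second, we show that $\kappa\gtrsim\Psi_r(n)$ is sufficient for any fixed accuracy when the local expected degrees are bounded and the layer parameters are known. Each machine sends one vector in $\mathbb R^n$. Combined with a single-machine estimator for denser layers, this identifies the critical density $\rho_r$.

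Finally, the lower bound rests on an inequality for general sequential experiments about a uniform point of $\{\pm1\}^n$ (Theorem 3). It is a logarithmic Sobolev inequality at a stopping time that depends on the unknown parameter, and it lets us handle protocols whose spending of the budget depends on the data.

### 1.1 Related work

Without privacy, sparse multi-layer SBMs were studied by Lei and Lin (2023) and Lei, Zhang and Zhu (2024). For one private network, Hehir, Slavković and Niu (2022) analyzed edge flipping. Seif et al. (2022), Chen et al. (2023) and Cohen-Addad et al. (2026) gave recovery guarantees with a trusted curator, and Klopp and Zadik (2026) treated node privacy. We know of no lower bound in this literature that depends on the number of rounds.

Our algorithm is a variant of the noisy power method of Hardt and Price (2014), which Koskela et al. (2025) applied to private graph clustering. Rounding each iterate to signs keeps the sensitivity constant and avoids logarithmic losses.

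The closest idea on the lower-bound side is due to Simchowitz, El Alaoui and Recht (2018). They showed that adaptive matrix–vector queries increase the overlap with a planted vector at most geometrically. Their observations are linear, whereas ours are arbitrary private functions of a graph.

Contraction of information under privacy underlies the bounds of Duchi, Jordan and Wainwright (2018), Barnes, Chen and Özgür (2020) and, for federated protocols with several rounds, Auddy, Peng and Paul (2026). The corresponding worst-case bound for each node gives only $\kappa\gtrsim1$ here. Joseph et al. (2019) showed that fully interactive private protocols can be more powerful than those whose budgets add up over rounds, so we do not assume additivity. We also borrow the random-cluster representation of Edwards and Sokal (1988), and the use of logarithmic Sobolev inequalities to bound mutual information, as in Aras et al. (2019).

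### 1.2 Notation

Logarithms are natural, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. We write $\mathrm{KL}$ for relative entropy and put $\phi(x)=x-1-\log x\ge0$. For $z\in\{\pm1\}^n$, the vector $z^v$ is $z$ with coordinate $v$ flipped, and $\Sigma=\sum_uz_u$. The constants $c,C$ may change between lines. They depend only on quantities declared fixed, and never on $n$, $m$, $r$ or the number of layers. Note that $\Psi_r(x)\ge\log x$.

### 1.3 Organization

Section 2 defines the model and the protocols. Section 3 gives the algorithm, Section 4 states the bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem formulation

### 2.1 The model

The labels $z$ are uniform on $\{\pm1\}^n$. Given $z$, the entries of $L$ symmetric adjacency matrices with zero diagonal are independent, with
$$A_{l,uv}\sim\mathrm{Bernoulli}(p_l+\delta_lz_uz_v),\qquad u<v,\ l\in[L].$$
In particular $|\delta_l|\le p_l$. Let $\sigma_l\in\{\pm1\}$ be the sign of $\delta_l$, with $\sigma_l=1$ if $\delta_l=0$. Machine $j\in[m]$ stores the layers in $S_j$, where the sets $S_j$ partition $[L]$. Its degree and signal are
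$$d_j=n\sum_{l\in S_j}p_l,\qquad \Delta_j=n\sum_{l\in S_j}|\delta_l|.$$
The misclassification rate of $\hat z\in\{\pm1\}^n$ is $\mathrm{err}(\hat z)=\frac12(1-|\langle\hat z,z\rangle|/n)$.

### 2.2 Interactive protocols and edge privacy

In round $t\in[r]$, the machines simultaneously publish messages $M_1^t,\dots,M_m^t$, which may be empty. A message may depend on the sender's layers and private coins, on public coins, and on all earlier messages. Let $\Pi^t$ be the transcript through round $t$. The server computes $\hat z$ from $\Pi^r$ and the public coins.

**Definition 1.** A protocol is $\epsilon$-edge-DP if, for every value of the public coins, every event $E$, and all inputs $A,A'$ that differ in one edge of one layer,
$$\mathbb P(\Pi^r\in E\mid A)\le e^\epsilon\,\mathbb P(\Pi^r\in E\mid A').$$

The algorithm ppDSC is a one-round protocol of this kind. Secure aggregation and secret channels between machines are outside the model.

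## 3 A private sign iteration

A random sign vector has overlap about $n^{-1/2}$ with the labels. A group of machines that contributes $g^2$ to $\kappa$ can multiply a small overlap by about $g$. This suggests using $r$ groups, each with $g^2$ a large multiple of $n^{1/r}$.

**Algorithm 1.** The input is a constant $G$ and the number $r$ of available rounds.

1. Put $r'=\min\{r,\lceil\log n\rceil\}$ and $g=Gn^{1/(2r')}$. Choose disjoint sets of machines $I_1,\dots,I_{r'}$ such that $g_t^2:=\epsilon^2\sum_{j\in I_t}\Delta_j^2\in[g^2,2g^2]$.
2. Draw a public uniform vector $x^0\in\{\pm1\}^n$.
3. In round $t=1,\dots,r'$, each machine $j\in I_t$ publishes
$$y_{j,v}=\sum_{l\in S_j}\sigma_l\sum_{u\ne v}(A_{l,uv}-p_l)x_u^{t-1}+\zeta_{j,v},\qquad v\in[n],$$
where the $\zeta_{j,v}$ are independent Laplace variables of scale $2/\epsilon$. The server forms $W_v^t=\epsilon^2g_t^{-1}\sum_{j\in I_t}\Delta_jy_{j,v}$. It then uses public coins to draw independent signs $x_v^t$ with means $\tanh W_v^t$.
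4. Output $\hat z_v=\mathrm{sign}(W_v^{r'})$.

**Theorem 1.** Algorithm 1 is $\epsilon$-edge-DP.

## 4 Theoretical analysis

Fix $\epsilon_0>0$, $\eta\in(0,1)$ and $C_0\ge1$, and let $0<\epsilon\le\epsilon_0$ throughout. The lower bound uses the first assumption below, and the upper bound uses the second.

**Assumption 1 (Weak machines).** $\Delta_j\le1-\eta$ for all $j$, and $p_l\le\eta/2$ for all $l$.

**Assumption 2 (Moderate degrees).** $\Delta_j\le C_0$ and $\epsilon^2d_j\le C_0$ for all $j$.

For the lower bound we may fix the public coins. We write formulas for discrete messages. Since there are finitely many inputs, general messages have densities and are treated in the same way.

Two quantities describe the progress of a protocol. The first is the information density, together with its running maximum:
$$\iota_t=\log\frac{\mathbb P(\Pi^t\mid z)}{\mathbb P(\Pi^t)},\qquad \iota_0=0,\qquad \iota_t^*=\max_{0\le k\le t}\iota_k .$$
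The second measures the sensitivity of round $t$ to single labels. With $P_z^t$ the law of the round-$t$ messages given $z$ and $\Pi^{t-1}$, put
$$J_{t,v}=\mathrm{KL}(P_z^t\,\|\,P_{z^v}^t),\qquad J_t=\sum_{v=1}^nJ_{t,v}.$$
We bound from both sides the quantity
$$\mathcal K=\mathbb E\sum_{t=1}^r\frac{J_t}{1+\iota_{t-1}^*}.$$

**Theorem 2 (Privacy limits relative growth).** Under Assumption 1, for $n\ge4$, every $\epsilon$-edge-DP protocol with any finite number of rounds satisfies $\mathcal K\le C\kappa$.

**Theorem 3 (Cost of growth in $r$ steps).** Consider any $r$-step sequential experiment about a uniform $z\in\{\pm1\}^n$ in which all values of $z$ give the same possible transcripts. There is a universal constant $C$ such that, for every $D>0$,
$$\frac1{16}\,\mathbb P(\iota_r\ge D)\;\Psi_r\Big(\frac D{2\log(4r)}\Big)\le C\mathcal K+1 .$$

These two results yield the main theorem.

**Theorem 4 (Lower bound).** Fix $\alpha\in(0,1/2)$ and suppose that Assumption 1 holds. There are $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $1\le r\le e^{\sqrt n}$ and $\kappa\le c\,\Psi_r(n)$, then every $r$-round $\epsilon$-edge-DP protocol has $\mathbb E\,\mathrm{err}(\hat z)\ge\frac12-\alpha$. This holds even if the protocol knows all $p_l$ and $\delta_l$.

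**Theorem 5 (Upper bound).** Fix $\alpha\in(0,1/2)$ and suppose that Assumption 2 holds. There are $C$, $G$ and $n_0$ with the following property. If $n\ge n_0$, $r\ge1$ and $\kappa\ge C\,\Psi_r(n)$, then the groups in Algorithm 1 exist and its output has $\mathbb E\,\mathrm{err}(\hat z)\le\alpha$. The algorithm uses the values of $p_l$ and $\delta_l$.

Theorem 4 needs some bound on $\Delta_j$, because a machine with a strong signal can work alone. This follows from a standard use of the exponential mechanism (McSherry and Talwar, 2007; see also Chen et al., 2023).

**Proposition 1.** A single machine with degree $d$ and signal $\Delta>0$, which knows its layer parameters, can release in one round an $\epsilon$-edge-DP estimate with $\mathbb E\,\mathrm{err}(\hat z)\le C(\sqrt d+1+1/\epsilon)/\Delta$.

In the parametrization of Guo et al. (2023), these results cover every $m$ and $s$.

**Corollary 1 (Critical density).** Fix $\epsilon>0$, $c_0>0$ and $\alpha\in(0,1/2)$. Let each machine hold $s$ layers. Suppose that layer $l$ has known within- and between-community probabilities $\rho a_l$ and $\rho b_l$, where $a_l,b_l\in[0,1]$ and $|a_l-b_l|\ge c_0$. Put
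$$\rho_r=\frac1{ns}\min\Big\{1,\sqrt{\Psi_r(n)/m}\Big\}.$$
For large $n$ and $1\le r\le e^{\sqrt n}$, the smallest expected misclassification rate of an $r$-round $\epsilon$-edge-DP protocol is at least $\frac12-\alpha$ if $\rho\le c\rho_r$, and at most $\alpha$ if $\rho\ge C\rho_r$.

**Remark 1 (Effect of rounds).** Collaboration lowers the critical density by more than a constant factor only when $m\gg\Psi_r(n)$. Thus $n$ machines in one round, or $\sqrt n$ machines in two rounds, do no better in order than a single machine. Beyond that point the critical density falls as $m^{-1/2}$.

**Remark 2 (Effect of trust).** Give each machine one layer with probabilities $a/n$ and $b/n$, where $a,b,\epsilon$ are fixed and $0<|a-b|<2$. By Theorems 4 and 5, $\Theta(\Psi_r(n))$ machines are necessary and sufficient. A curator who holds every layer needs only $O(1)$ of them, by Proposition 1. A factor $\log n$ therefore separates the two settings even after $e^{\sqrt n}$ rounds.

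**Remark 3 (Effect of communication).** Theorem 4 allows messages of any length, while Algorithm 1 sends $n$ real numbers per machine. When both assumptions hold, longer messages can improve the threshold for $\kappa$ by at most a constant factor.

## 5 Conclusion

For two symmetric communities, known layer parameters and a fixed budget, the density requirement of Guo et al. (2023) can be lowered to the order $\rho_r$ in $r\le e^{\sqrt n}$ rounds, and no further. When the machines are individually weak, a power method attains this limit.

Several questions remain. Our algorithms use the layer parameters, including their signs, whereas ppDSC does not and also handles more communities. The lower bound still applies when the signs are unknown, but it may then be loose. For one layer, Assumption 1 amounts to $|a-b|<2$. This matches the Kesten–Stigum condition $(a-b)^2<2(a+b)$ only when $a=0$ or $b=0$, and we do not treat the range between the two conditions. We also do not treat approximate privacy, growing budgets, or more than $e^{\sqrt n}$ rounds.

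## Appendix

Section A contains the proofs, and Section B lists the standard inequalities that they use.

## A Main proofs

### A.1 Proof of Theorem 1

Each machine speaks at most once. Given the past, changing one of its edges moves two coordinates of its noiseless vector by $1$ each. The density of its message therefore changes by a factor of at most $e^\epsilon$. All other factors in the density of the transcript are unchanged. ∎

### A.2 Proof of Theorem 2

We show that flipping one label affects a message through a linear form in $z$. The square of this form is controlled by the information already in the transcript.

**Step 1: the signal graph.** Put $h_l=2|\delta_l|/(1-p_l+|\delta_l|)$. Generate $A_l$ as the union of two independent graphs. The first contains every pair with probability $p_l-|\delta_l|$, regardless of $z$. The second contains each pair satisfying $z_uz_v=\sigma_l$ with probability $h_l$, and no other pair.

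Let $H_j$ be the set of edges of the second kind on machine $j$, each marked with its layer. We absorb the edges of the first kind into the machine's private coins. By Assumption 1,
$$n\sum_{l\in S_j}h_l\le\min\{4\Delta_j,\ 2-\eta\}.\tag{1}$$

Private coins are independent, so the probability of a transcript factorizes:
$$\mathbb P(\Pi^t\mid H_1,\dots,H_m)=\prod_jq_j^t(H_j).$$
Here the dependence on $\Pi^t$ is suppressed, $q_j^0=1$, and $q_j^t/q_j^{t-1}$ is the conditional probability of $M_j^t$ given $H_j$ and $\Pi^{t-1}$. These functions are defined for every set of marked edges. By Definition 1, all inputs have the same possible transcripts, and adding one marked edge changes $q_j^t$ by a factor in $[e^{-\epsilon},e^\epsilon]$. Put
$$F_j^t(z)=\sum_H\mathbb P(H_j=H\mid z)\,q_j^t(H),\qquad\text{so that}\qquad \mathbb P(\Pi^t\mid z)=\prod_jF_j^t(z).$$

Fix $j$, write $H=H_j$, and let $\mathcal C_u$ be the connected component of $u$ in $H$. Then
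$$\mathbb E|\mathcal C_u|^4\le C.\tag{2}$$
Indeed, outside an event of probability $2e^{-cn}$, both communities have at most $(1+\eta/4)n/2$ nodes. For such $z$, explore $\mathcal C_u$ one vertex at a time. By (1), the number of new edges at each step is conditionally a sum of independent Bernoulli variables with total mean at most $1-\eta/4$. The event $|\mathcal C_u|>k$ requires at least $k$ new edges in the first $k$ steps. By the Chernoff bound it has probability at most $e^{-ck}$, which proves (2).

**Step 2: flipping one label.** Fix $v$, and put
$$R^t=F_j^t(z^v)/F_j^t(z),\qquad \mathcal F_t=\sigma(z,\Pi^t).$$
Then $R^t$ is an $\mathcal F_t$-martingale with $R^0=1$.

Let $H^-$ be $H$ without the edges at $v$, and let $\deg v$ be the number of those edges. The law of $H^-$ is the same under $z$ and $z^v$, and $H^-$ is independent of the edges at $v$ given the labels. Moreover, $q_j^t(H)/q_j^t(H^-)$ lies between $e^{-\epsilon\deg v}$ and $e^{\epsilon\deg v}$. By (1), it follows that $1/C\le R^t\le C$.

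Given $\mathcal F_{t-1}$, the messages of round $t$ are independent. So $J_{t,v}$ is a sum over machines, and the term of machine $j$ is
$$\mathbb E\big[\phi(R^t/R^{t-1})\mid\mathcal F_{t-1}\big]\le C\,\mathbb E\big[(R^t-R^{t-1})^2\mid\mathcal F_{t-1}\big].\tag{3}$$

Write $e_{lu}$ for the edge $uv$ marked with $l\in S_j$. Let $N$ be an auxiliary set, independent of everything else, that contains each $e_{lu}$ independently with probability $h_l$. For $\omega\in[0,1]$, consider also the product law that includes $e_{lu}$ with probability
$$h_l\,\frac{1+(1-2\omega)\sigma_lz_uz_v}2 .$$
At $\omega=0$ this is the law of the edges at $v$ under $z$, and at $\omega=1$ it is their law under $z^v$. Its density with respect to the law of $N$ is at most $\prod_{l\in S_j}(1-h_l)^{-n}\le e^4$. Let $\gamma(z,N)\le e^4$ be the integral of this density over $\omega$.

Define $U_v^t=0$ and, for $u\ne v$,
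$$U_u^t=\sum_{l\in S_j}\sigma_lh_l\,\frac{q_j^t(H^-\cup N\cup\{e_{lu}\})-q_j^t\big(H^-\cup(N\setminus\{e_{lu}\})\big)}{q_j^t(H)}.$$
Differentiate the expectation of $q_j^t$ in $\omega$, integrate over $[0,1]$, and divide by $F_j^t(z)$. Since $\mathbb P(H\mid\mathcal F_t)=\mathbb P(H\mid z)q_j^t(H)/F_j^t(z)$, we obtain
$$R^t-1=\mathbb E[Z^t\mid\mathcal F_t],\qquad Z^t=-z_v\,\gamma(z,N)\,\langle z,U^t\rangle .\tag{4}$$

Each $U_u^t$ is a linear combination of likelihood ratios. It is therefore a martingale for $\mathcal G_t=\sigma(z,H,N,\Pi^t)$, and it starts at $0$. Privacy and (1) give
$$|U_u^t|\le\bar U:=\frac{C\epsilon\Delta_j}n\,e^{\epsilon(\deg v+|N|)}.\tag{5}$$

Let $\tau\le r$ be an $\mathcal F_t$-stopping time. By (4) and Jensen's inequality, $\mathbb E(R^\tau-1)^2\le\mathbb E(Z^\tau)^2$. Both sides are expected sums of squared martingale increments.

The weights $w_t=1/(1+\iota_{t-1}^*)$ are predictable and nonincreasing, so $\tau_y=\max\{t\le r:w_t>y\}$ is a stopping time for $y\in(0,1)$. Put $V_t=U^t-U^{t-1}$. Applying the last inequality to $\tau_y$ and integrating over $y$ gives
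$$\mathbb E\sum_tw_t(R^t-R^{t-1})^2\le e^8\,\mathbb E\sum_tw_t\langle z,V_t\rangle^2.\tag{6}$$

**Step 3: what the machine knows.** Let $\nu_H$ be the uniform law on labelings that satisfy $z_uz_{u'}=\sigma_l$ on every edge $uu'$ of $H$ marked $l$. Under $\nu_H$, each component has one independent uniform sign. We claim that there is a variable $X\ge0$ with $\mathbb EX^2\le C$ such that
$$\log\frac{\mathbb P(z\mid H,\Pi^t)}{\nu_H(z)}\le\iota_t+X\qquad\text{for all }t.\tag{7}$$

The number of pairs with $z_uz_{u'}=\sigma_l$ is $\frac12\binom n2+\frac{\sigma_l}4(\Sigma^2-n)$. Hence $\mathbb P(z\mid H)\propto\nu_H(z)e^{\beta\Sigma^2/n}$, where $\beta=\frac n4\sum_{l\in S_j}\sigma_l\log(1-h_l)$ satisfies $|\beta|\le1$. Jensen's inequality for the normalizing constant, together with $\mathbb E_{\nu_H}\Sigma^2\le\sum_u|\mathcal C_u|$, gives
$$\log\frac{\mathbb P(z\mid H)}{\nu_H(z)}\le X_0:=\frac1n\Big(\Sigma^2+\sum_u|\mathcal C_u|\Big).$$
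By (2), $\mathbb EX_0^2\le C$.

Next put $F_{-j}^t=\prod_{k\ne j}F_k^t$ and $\bar F^t=\sum_{z'}\mathbb P(z'\mid H)F_{-j}^t(z')$. Write $M_{-j}^k$ for the other machines' messages in round $k$. Factor $\mathbb P(\Pi^t)=Q_j^tQ_{-j}^t$, where
$$Q_j^t=\prod_{k\le t}\mathbb P(M_j^k\mid\Pi^{k-1}),\qquad Q_{-j}^t=\prod_{k\le t}\mathbb P(M_{-j}^k\mid\Pi^{k-1},M_j^k).$$
Bayes' rule gives
$$\frac{\mathbb P(z\mid H,\Pi^t)}{\mathbb P(z\mid H)}=\frac{F_{-j}^t(z)}{\bar F^t}=e^{\iota_t}\cdot\frac{Q_j^t}{F_j^t(z)}\cdot\frac{Q_{-j}^t}{\bar F^t}.$$
The second factor on the right is the likelihood ratio of the transcript law $Q_j^tF_{-j}^t(z)$ to $\mathbb P(\Pi^t\mid z)$. The third is the likelihood ratio of the transcript law $q_j^t(H)Q_{-j}^t$ to $\mathbb P(\Pi^t\mid H)$.

These two factors are thus mean-one martingales, given $z$ and given $H$ respectively. Let $X_1$ and $X_2$ be the maxima of their logarithms over $0\le t\le r$. By Lemma 3(a), each exceeds $y$ with probability at most $e^{-y}$. So (7) holds with $X=X_0+X_1+X_2$.

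**Step 4: bounding the linear forms.** Put $\|V\|_H^2=\sum_u|\mathcal C_u|V_u^2$. Under $\nu_H$, the form $\langle z,V\rangle$ is a Rademacher sum over components. By Cauchy–Schwarz, its squared coefficients add up to at most $\|V\|_H^2$. With the convention $0/0=0$, define
$$\xi_t=\frac{\langle z,V_t\rangle^2}{4\|V_t\|_H^2}-\log\frac{\mathbb P(z\mid H,\Pi^{t-1})}{\nu_H(z)}.$$

The vector $V_t$ is a function of $(H,N,\Pi^{t-1},M_j^t)$. Given these variables, $z$ has law $\mathbb P(\cdot\mid H,\Pi^{t-1})$. By Lemma 2, the conditional mean of $e^{\xi_t}$ is at most $\sqrt2$, and hence so is that of $\xi_t^+$. By (7) and the definition of $w_t$,
$$w_t\langle z,V_t\rangle^2\le4\|V_t\|_H^2\,(\xi_t^++1+X).$$
With $T=\sum_t\|V_t\|_H^2$, we conclude that
$$\mathbb E\sum_tw_t\langle z,V_t\rangle^2\le C\,\mathbb E[T(1+X)]\le C\|T\|_{L^2}.\tag{8}$$

Now $T=\sum_u|\mathcal C_u|\sum_tV_{t,u}^2$. Lemma 3(b), applied conditionally on $\mathcal G_0$, and (5) give
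$$\|T\|_{L^2}\le C\sum_u\big\|\,|\mathcal C_u|\,\bar U^2\big\|_{L^2}\le\frac{C\epsilon^2\Delta_j^2}n.\tag{9}$$
The last step uses Cauchy–Schwarz, (2), and $\mathbb Ee^{8\epsilon(\deg v+|N|)}\le C$, which follows from (1). Combining (3), (6), (8) and (9), and summing over $v$ and $j$, gives $\mathcal K\le C\kappa$. ∎

### A.3 Proof of Theorem 3

Write $f_t(z)=\mathbb P(\Pi^t\mid z)/\mathbb P(\Pi^t)$ and $\Lambda_t^v=f_t(z^v)/f_t(z)$.

**Step 1: a stopped logarithmic Sobolev inequality.** Fix a level $\lambda>0$. After each round $t$, an observer who knows $z$ stops the experiment with probability
$$\chi_t(z)=\frac{f_t(z)}{f_t(z)+e^\lambda}.$$
Let $\tau\in[r]\cup\{\infty\}$ be the time at which this happens. We claim that
$$\mathbb E[\iota_\tau;\,\tau\le r]\le\mathbb E\sum_{t\le\tau\wedge r}J_t.\tag{10}$$

Let $\tilde P_z$ be the law of $(\tau,\Pi^{\tau\wedge r})$ given $z$. Flipping $z_v$ multiplies the odds of stopping by $\Lambda_t^v$. The relative entropy between the two stopping decisions is therefore
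$$\log\big(1+\chi_t(z)(\Lambda_t^v-1)\big)-\chi_t(z)\log\Lambda_t^v\le\chi_t(z)\,\phi(\Lambda_t^v).$$
The expected sum of these bounds over $t\le\tau\wedge r$ is
$$\mathbb E[\phi(\Lambda_\tau^v);\,\tau\le r]\le\mathbb E\,\phi(\Lambda_{\tau\wedge r}^v)=\mathbb E\sum_{t\le\tau\wedge r}J_{t,v}.$$
The equality holds by optional stopping, because $\Lambda_t^v$ is a mean-one martingale and $-\log\Lambda_t^v$ has conditional mean increments $J_{t,v}$. The chain rule for relative entropy now gives
$$\sum_v\mathbb E\,\mathrm{KL}(\tilde P_z\,\|\,\tilde P_{z^v})\le2\,\mathbb E\sum_{t\le\tau\wedge r}J_t.$$

For each outcome $o$ with $\tau\le r$, apply Lemma 1 with $\psi(z)=\tilde P_z(o)$ and $f=f_\tau$. Sum over $o$, and use $\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2\le\mathrm{KL}(P\|Q)$. This proves (10).

**Step 2: summing over levels.** Let $\lambda_0=2\log(4r)$. The theorem is trivial if $D<\lambda_0$. Otherwise, let $\lambda_k=2^k\lambda_0$ for $0\le k<k_*$ be all the levels of this form that do not exceed $D$. Then $2^{k_*}>D/\lambda_0$. Let $\tau_k$ be the stopping time for level $\lambda_k$. We divide (10) by $\lambda_k$ and sum over $k$.

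For the right side, note that
$$\mathbb P(\tau_k\ge t\mid z,\Pi^r)\le\min\{1,e^{\lambda_k-\iota_{t-1}^*}\}.$$
For $y\ge0$, splitting the sum at $\lambda_k=y/2$ shows that $\sum_k\lambda_k^{-1}\min\{1,e^{\lambda_k-y}\}\le C/(1+y)$. So the right sides add up to at most $C\mathcal K$.

For the negative parts on the left, $\chi_t\,\iota_t^-\le e^{-\lambda_k}e^{\iota_t}\iota_t^-\le e^{-\lambda_k}$. Their total is at most $\sum_kre^{-\lambda_k}/\lambda_k\le1$. Hence
$$\sum_k\lambda_k^{-1}\,\mathbb E[\iota_{\tau_k}^+;\,\tau_k\le r]\le C\mathcal K+1.\tag{11}$$

**Step 3: overshoots.** Condition on $z$ and $\Pi^r$ with $\iota_r\ge D$. Let $t_k$ be the first round with $\iota_t\ge\lambda_k/2$. The probability of stopping at a round with $\iota_t<\lambda_k/2$ is at most $re^{-\lambda_k/2}\le1/4$. There are two cases.

- If $\iota_{t_k}\ge\lambda_k$, then $\tau_k=t_k$ with probability at least $3/8$.
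- If $\iota_{t_k}<\lambda_k$, we use $\chi_r\ge1/2$. With probability at least $1/4$, the observer stops at a round with $\iota_t\ge\lambda_k/2>\iota_{t_k}/2$.

In both cases the conditional mean of $\iota_{\tau_k}^+\mathbf 1\{\tau_k\le r\}$ is at least $\iota_{t_k}/8$.

Let $n_t$ be the number of indices $k$ with $t_k=t$. These indices are consecutive, and $\iota_t$ is at least half the largest of their levels. By convexity and $\sum_tn_t=k_*$,
$$\sum_k\frac{\iota_{t_k}}{\lambda_k}\ge\frac12\sum_{t=1}^r(2^{n_t}-1)\ge\frac r2\,(2^{k_*/r}-1)\ge\frac12\Psi_r(D/\lambda_0).$$
Substituting this in (11) proves the theorem. ∎

### A.4 Proof of Theorem 4

Suppose that $\mathbb E\,\mathrm{err}(\hat z)<\frac12-\alpha$, and fix public coins for which this holds. Then the event $E=\{|\langle\hat z,z\rangle|\ge\alpha n\}$ has probability at least $\alpha$.

If $z$ and $\Pi^r$ were independent, Hoeffding's inequality would bound the probability of $E$ by $2e^{-\alpha^2n/2}$. The true joint law has density $e^{\iota_r}$ with respect to that product law. With $D=\alpha^2n/4$, we get $\mathbb P(E,\ \iota_r<D)\le2e^{-\alpha^2n/4}$. Hence $\mathbb P(\iota_r\ge D)\ge\alpha/2$ for large $n$.

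Put $x=D/(2\log(4r))$. Theorems 2 and 3 give
$$\frac\alpha{32}\Psi_r(x)\le C\kappa+1.$$
Since $r\le e^{\sqrt n}$, we have $\Psi_r(x)\ge\log x\ge\frac13\log n$ for large $n$. The additive $1$ can therefore be absorbed, and it remains to show that $\Psi_r(n)\le C\Psi_r(x)$.

If $r\ge\log n$, then $\Psi_r(n)\le2\log n\le6\Psi_r(x)$. If $r<\log n$, then $r\le3\Psi_r(x)$ and $(n/x)^{1/r}\le C$, so
$$\Psi_r(n)\le Crx^{1/r}=C(\Psi_r(x)+r)\le4C\,\Psi_r(x).$$
Thus $\kappa>c\,\Psi_r(n)$ for a suitable $c>0$. ∎

### A.5 Proof of Theorem 5

The constants $c_1$ and $C$ in the analysis below do not depend on $G$. We have $r'n^{1/r'}\le6\Psi_r(n)$, and each machine contributes at most $\epsilon_0^2C_0^2$ to $\kappa$. So the groups can be formed greedily once $G\ge\epsilon_0C_0$ and $\kappa\ge12G^2\Psi_r(n)$.

**Step 1: one round.** Condition on $z$ and $x=x^{t-1}$, and suppose that $\theta=\langle x,z\rangle/n\ge2/n$. The layers of group $I_t$ have not been used before. For $l\in S_j$ with $j\in I_t$, put $\mu_l=\sigma_l\epsilon^2\Delta_j/g_t$. Then
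$$W_v=\sum_l\mu_l\sum_{u\ne v}(A_{l,uv}-p_l)x_u+\zeta_v,$$
where the $\zeta_v$ are independent and centered, with variance $8$. For large $G$,
$$|\mu_l|\le1,\qquad n\sum_l\delta_l\mu_l=g_t,\qquad n\sum_lp_l\mu_l^2\le C_0.\tag{12}$$

For $\omega\in[0,1]$, let $\mathbb E_\omega$ refer to edge probabilities $p_l+\omega\delta_lz_uz_v$. Then
$$\mathbb E_\omega W_v=\omega g_tz_v(\theta-x_vz_v/n),\qquad \mathrm{Var}_\omega W_v\le2C_0+8.\tag{13}$$
Let $W_v^{lu}$ be $W_v$ with $A_{l,uv}$ set to zero. Differentiation gives
$$z_v\frac d{d\omega}\mathbb E_\omega\tanh W_v=\sum_l\delta_l\sum_{u\ne v}z_u\,\mathbb E_\omega\big[\tanh(W_v^{lu}+\mu_lx_u)-\tanh W_v^{lu}\big].$$

Put $\Gamma_l(\pm1)=\mathbb E_\omega[\tanh(W_v\pm\mu_l)-\tanh W_v]$. Since $|\tanh''|\le1$, replacing each expectation above by $\Gamma_l(x_u)$ changes it by at most $2p_l\mu_l^2$. Adding the terms with $u=v$ changes the total by at most $g_t/n$. By (12) and $|\delta_l|\le C_0/n$, the right side equals
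$$n\theta\sum_l\delta_l\frac{\Gamma_l(1)-\Gamma_l(-1)}2+\Sigma\sum_l\delta_l\frac{\Gamma_l(1)+\Gamma_l(-1)}2+O(g/n).$$

The second term is $O(|\Sigma|/n)$, because $|\Gamma_l(1)+\Gamma_l(-1)|\le\mu_l^2$. Every summand of the first term is nonnegative. If $\omega g_t\theta\le1$, then (13) and Chebyshev's inequality give $|W_v|\le C$ with probability at least $1/2$. In that case the first term is at least $c_1g_t\theta$ for a constant $c_1\in(0,1)$. Integrating over $\omega$,
$$z_v\,(\mathbb E_1\tanh W_v-\mathbb E_0\tanh W_v)\ge c_1\min\{g\theta,1\}-C(|\Sigma|+g)/n.$$

Under $\mathbb E_0$, add to $W_v$ an independent summand of the same form for the missing index $u=v$. This summand is centered with variance at most $C_0/n$, and the resulting law does not depend on $v$. By Taylor's formula, $\mathbb E_0\tanh W_v$ is within $O(1/n)$ of a number in $[-1,1]$ that does not depend on $v$. Therefore $\theta'=\langle x^t,z\rangle/n$ satisfies
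$$\mathbb E_1\theta'\ge c_1\min\{g\theta,1\}-C(|\Sigma|+g)/n,\qquad \mathrm{Var}_1\,\theta'\le C/n.\tag{14}$$
For the variance, changing $A_{l,uv}$ changes $\sum_vz_v\tanh W_v$ by at most $2|\mu_l|$, and this sum is $1$-Lipschitz in each $\zeta_v$. The Efron–Stein inequality and (12) bound its variance by $Cn$. Rounding to signs adds at most $n$.

**Step 2: iteration.** Put $\alpha'=\alpha/4$ and $\theta_t=\langle x^t,z\rangle/n$. For large $n$, with probability at least $1-2\alpha'$,
$$|\Sigma|\le\sqrt{n/\alpha'}\qquad\text{and}\qquad|\theta_0|\ge\beta_0:=\alpha'/\sqrt n.$$
Replacing $z$ by $-z$ changes neither the model nor the loss, so we may assume $\theta_0>0$.

Take $G\ge4/c_1$, and for $1\le t<r'$ define
$$\beta_t=\frac{c_1}2\min\{g\beta_{t-1},1\}=\min\{(c_1g/2)^t\beta_0,\ c_1/2\}.$$
Such $t$ exist only if $r'\ge2$, and then $g\le Gn^{1/4}$. For large $G$ and then large $n$, the error term in (14) is at most $\beta_t/2$.

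By Chebyshev's inequality, $\theta_{t-1}\ge\beta_{t-1}$ implies $\theta_t\ge\beta_t$ except with probability $C/(n\beta_t^2)$. These probabilities add up to at most $C/(G\alpha')^2+Cr'/n\le\alpha'$.

Since $g^{r'}=G^{r'}\sqrt n$, outside the exceptional events we have
$$g\,\theta_{r'-1}\ge g\beta_{r'-1}\ge G\min\{\alpha',c_1/2\}.$$
By (13) and Chebyshev's inequality, each $\mathrm{sign}(W_v^{r'})$ is then wrong with probability at most $\alpha'$, provided $G$ is large. Hence $\mathbb E\,\mathrm{err}(\hat z)\le4\alpha'=\alpha$. ∎

### A.6 Proofs of Proposition 1 and Corollary 1

For the proposition, let
$$Y(x)=\sum_l\sigma_l\sum_{u<v}(A_{l,uv}-p_l)x_ux_v,$$
where $l$ runs over the machine's layers. Draw $\hat z$ with probability proportional to $e^{\epsilon Y(\hat z)/2}$. The score has sensitivity $1$, so this release is $\epsilon$-edge-DP. The entropy of the draw is at most $n\log2$, which gives
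$$\mathbb E[Y(\hat z)\mid A]\ge\max_xY(x)-2n(\log2)/\epsilon .$$

For fixed $x$, the variable $Y(x)$ has mean $\Delta(\langle x,z\rangle^2-n)/(2n)$ given $z$, and variance at most $nd$. By Bernstein's inequality and a union bound, the expected largest deviation from the mean over all $x$ is at most $Cn(\sqrt d+1)$. Comparing $\hat z$ with $z$ gives
$$\frac{n\Delta}2\,\mathbb E\Big[1-\frac{\langle\hat z,z\rangle^2}{n^2}\Big]\le Cn(\sqrt d+1+1/\epsilon),$$
which proves the proposition.

For the corollary, note that $c_0ns\rho/2\le\Delta_j\le ns\rho/2$ and $d_j\le ns\rho$. If $\rho\le c\rho_r$ with $c\le1$, then Assumption 1 holds with $\eta=1/2$, and $\kappa\le c^2\epsilon^2\Psi_r(n)$. Theorem 4 applies when $c$ is small.

Conversely, by Proposition 1 there is a constant $C_1$ such that one machine attains error $\alpha$ whenever $ns\rho\ge C_1$. If instead $ns\rho<C_1$, then Assumption 2 holds with a fixed $C_0$. In that case, $\rho\ge C\rho_r$ with $C\ge C_1$ forces $ns\rho\ge C\sqrt{\Psi_r(n)/m}$. Thus $\kappa\ge(Cc_0\epsilon/2)^2\Psi_r(n)$, and Theorem 5 applies when $C$ is large. ∎

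## B Auxiliary lemmas

**Lemma 1.** Let $z$ be uniform on $\{\pm1\}^n$. Let $\psi\ge0$ and $f>0$ be functions of $z$ with $\mathbb Ef=1$. Then
$$\mathbb E[\psi\log f]\le\mathbb E\Big[\psi\log\frac\psi{\mathbb E\psi}\Big]\le\frac12\sum_v\mathbb E\Big(\sqrt{\psi(z)}-\sqrt{\psi(z^v)}\Big)^2 .$$

*Proof.* The first inequality is the nonnegativity of relative entropy. The second is the logarithmic Sobolev inequality of Gross (1975). ∎

**Lemma 2.** Let $Y=\sum_ka_k\varepsilon_k$, where the $\varepsilon_k$ are independent uniform signs and $\sum_ka_k^2\le1$. Then $\mathbb Ee^{Y^2/4}\le\sqrt2$.

*Proof.* For an independent standard normal $Z$, we have $\mathbb Ee^{Y^2/4}=\mathbb Ee^{ZY/\sqrt2}\le\mathbb Ee^{Z^2/4}=\sqrt2$. ∎

**Lemma 3.** (a) A nonnegative martingale that starts at $1$ ever reaches $e^y$ with probability at most $e^{-y}$. (b) There is a universal constant $C$ such that every martingale with $U^0=0$ satisfies $\mathbb E\big(\sum_{t\le r}(U^t-U^{t-1})^2\big)^2\le C\,\mathbb E(U^r)^4$.

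*Proof.* See Ville (1939) for (a) and Burkholder (1966) for (b). ∎
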